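# Admissible target point distances for a unicycle on a closed path

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unicycle moves forward at an imposed speed and must steer so that a target point, at distance $d$ ahead of it, follows a smooth closed path. We call $d$ admissible if some bounded steering control achieves this, the value of the bound not being prescribed. The sets that occur as sets of admissible distances are exactly the bounded open subsets of $(0,\infty)$ containing all sufficiently small distances. The sets for the two directions of travel can be prescribed independently, on a simple path with a single concave arc, whereas a convex path always gives an interval. Bringing the target point closer can therefore make path following impossible. Given bounds on the path curvature and on the steering angle, we also find the exact condition under which admissibility of one distance implies that of a shorter one on all closed paths, self-intersections allowed.

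## 1 Introduction

In vision-based guidance, the point required to follow the path often lies at a fixed distance $d$ ahead of the vehicle. This distance is chosen by the designer. If the vehicle cannot stop or reverse, a poor choice makes the task impossible for every controller.

In [1], Laghrouche, Chitour, Harmouche and Ahmed treat a unicycle whose speed is imposed. They construct a global saturated controller under the hypothesis

$$\text{(H1)}\qquad d\,\kappa_{max}<1,$$

where $\kappa_{max}$ bounds the curvature of the path. The hypothesis keeps the curvature of the vehicle's own trajectory from blowing up. In [2], it is retained for a car, and described as almost optimal because a circle of radius less than $d$ cannot be followed. The inversion of the target point dynamics had been used earlier by Consolini, Piazzi and Tosques [3].

In [4, 5], the same kinematics are studied as the tracks of a bicycle of length $d$, whose rear wheel is allowed to reverse. The main object there is the monodromy, which gives the orientation of the bicycle after one lap. In [6], Bor, Hernández-Lamoneda and Tabachnikov prove that it is hyperbolic when $d|\kappa|\le 1$ and $d|\kappa|\not\equiv1$. They conjecture that, for a strictly convex path, it is hyperbolic below a critical length and elliptic above it. Forward motion is a stronger requirement than hyperbolicity, since it also forbids cusps of the rear track. We do not address their conjecture.

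These conditions all suggest that a closer target point is easier to control. In this paper, we ask whether that is true, and more generally what the set $D(\gamma)$ of admissible distances of a closed path $\gamma$ can be. To our knowledge, this set has not been described before.

Theorem 1 gives the complete answer for smooth closed paths. The set $D(\gamma)$ is open, bounded and contains all small distances, and there is no other restriction. For instance, it can be $(0,1)\cup(2,3)$ in one direction of travel and, in the other, $(0,3)$ minus a Cantor subset of $[1,2]$. One concave arc, of arbitrarily small total curvature, is enough.

The paths of Theorem 1 have very sharp corners. Theorem 2 treats prescribed bounds on the curvature and on the steering angle, and decides exactly when one admissible distance forces a shorter one, among closed paths that may intersect themselves. It shows that gaps in $D(\gamma)$ can occur with $d\kappa_{max}$ arbitrarily close to $1$. It also shows that a steering angle of at most $45^\circ$ at distance $d$ excludes all gaps below $d$, and that $45^\circ$ is optimal.

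As in ensemble control [7], we regard one input, here the path, as acting on a whole family of systems, here indexed by $d$. A gentle right turn leaves a reserve of steering angle proportional to $d$. After an abrupt left turn, the vehicle realigns at a rate proportional to $1/d$. The resulting margin has the form $d+\sigma/d$, where $\sigma$ measures the distance past the corner. Each point past the corner therefore tests a single value, $d=\sqrt\sigma$, and a fixed point argument lets us prescribe the outcome of all these tests at once.

## 2 Vehicle model and admissible distances

A *closed path* is an $L$-periodic $C^\infty$ curve $\gamma$ parameterized by arclength $s$. Its tangent angle is $\psi_r$, its curvature is $\kappa=\psi_r'$, and $\kappa_{max}=\max|\kappa|$. The reversed path is $\bar\gamma(s)=\gamma(-s)$.

As in [1], the vehicle obeys

$$\dot x=V_x\cos\psi,\qquad \dot y=V_x\sin\psi,\qquad \dot\psi=V_x\,v. \tag{1}$$

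The speed $V_x$ is a given continuous function with $0<V_{min}\le V_x\le V_{max}$, and $v$ is the control. The target point is

$$P=(x+d\cos\psi,\ y+d\sin\psi).$$

Its velocity makes with the axis of the vehicle the *steering angle* $\alpha=\arctan(dv)$.

**Definition.** A distance $d>0$ is *admissible* for $\gamma$ if there exist an initial state, a bounded measurable control $v$, and a continuous nondecreasing function $s(t)$ such that $|P(t)-\gamma(s(t))|\to0$ as $t\to\infty$. The set of admissible distances is denoted by $D(\gamma)$.

When $P$ moves exactly along $\gamma$, the steering angle, as a function of $s$, satisfies

$$\alpha'=\kappa(s)-\frac{\sin\alpha}{d}. \tag{2}$$

This is the bicycle equation [5, Lemma 2.4], and it is the equation for $v$ in [1] written in the variable $\alpha$. Blow-up of $v$ corresponds to $|\alpha|$ reaching $\pi/2$.

The *return map* of (2) is $\alpha(0)\mapsto\alpha(L)$. A supersolution (subsolution) is a function satisfying (2) with $\ge$ (with $\le$) in place of $=$. If $\underline\alpha\le\overline\alpha$ are an $L$-periodic subsolution and supersolution, the return map preserves $[\underline\alpha(0),\overline\alpha(0)]$. Hence an $L$-periodic solution lies between them.

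The next two lemmas collect standard arguments in the form we need.

**Lemma 1.** *The distance $d$ is admissible if and only if (2) has an $L$-periodic solution with $|\alpha|<\pi/2$. This solution is then unique, and is denoted by $\alpha_d$. In that case, from every initial state, a bounded control makes $P$ follow $\gamma$ exactly after a finite time.*

**Proof of Lemma 1.** Given such a solution, set $\psi=\psi_r-\alpha$ and $(x,y)=\gamma-d(\cos\psi,\sin\psi)$. Then

$$(x,y)'=\cos\alpha\,(\cos\psi,\sin\psi).$$

This is a regular closed curve of curvature $\tan\alpha/d$. The vehicle can join it tangentially along a smooth arc and then remain on it. The solution is unique because the distance between two distinct solutions in $(-\pi/2,\pi/2)$ is strictly decreasing.

Conversely, let $d$ be admissible, with $|v|\le v_{max}$. Use the arclength $\tau$ of the vehicle as time, so that $P$ is Lipschitz. There is $\delta>0$ such that $|\gamma(a)-\gamma(b)|\ge|a-b|/2$ whenever $|a-b|\le\delta$. Since $s$ is continuous, it follows that, for $\tau,\tau'\ge n$ and $|\tau-\tau'|$ below a fixed constant,

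$$|s(\tau)-s(\tau')|\le C|\tau-\tau'|+o(1)\qquad(n\to\infty).$$

Shift time by $n$, reduce the initial values of $s$ and $\psi$ modulo $L$ and $2\pi$, and extract a convergent subsequence. The limit is a trajectory with $|v|\le v_{max}$ on which $P(\tau)=\gamma(s(\tau))$, with $s$ Lipschitz and nondecreasing.

Almost everywhere on this trajectory, $\mathrm ds/\mathrm d\tau=\sqrt{1+d^2v^2}$ and $\psi_r-\psi\equiv\arctan(dv)$ modulo $2\pi$. A continuous determination $\alpha$ of $\psi_r-\psi$ therefore satisfies (2) and $|\alpha|\le\arctan(dv_{max})<\pi/2$. The return map is increasing, so the sequence $\alpha(nL)$ is monotone, as in Massera's theorem [8]. Its limit gives the periodic solution. ∎

**Lemma 2.** *The set $D(\gamma)$ is open, and $(0,1/\kappa_{max})\subset D(\gamma)\subset(0,L/2\pi)$. If $\kappa$ does not change sign, then $D(\gamma)$ is an interval.*

**Proof of Lemma 2.** The return map has derivative $\exp(-\frac1d\int_0^L\cos\alpha_d)<1$ at $\alpha_d(0)$, so the implicit function theorem gives openness. Under (H1), the constants $\pm\arcsin(d\kappa_{max})$ are a supersolution and a subsolution. The closed trajectory of the vehicle has total absolute curvature at least $2\pi$, whence $2\pi\le\frac1d\int_0^L|\sin\alpha_d|<L/d$.

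A reflection changes the sign of $\kappa$ and preserves $D(\gamma)$, so for the last claim we may assume $\kappa\ge0$. At a minimum of $\alpha_d$ we have $\sin\alpha_d=d\kappa\ge0$, so $\alpha_d\ge0$. For every shorter distance, $\alpha_d$ is then a supersolution and $0$ is a subsolution. ∎

## 3 Paths with prescribed admissible distances

**Theorem 1.** *Let $D^+,D^-\subset(0,\infty)$. There is a closed path $\gamma$ with*

$$D(\gamma)=D^+,\qquad D(\bar\gamma)=D^-$$

*if and only if both sets are open, bounded, and contain all sufficiently small distances.*

*In that case, for every $\eta>0$, the path can be chosen simple, with curvature negative on a single arc and nonnegative elsewhere, and with $\int_0^L\max(-\kappa,0)\,\mathrm ds<\eta$.*

**Proof of Theorem 1.** Necessity is Lemma 2. For sufficiency, we may assume after a dilation that

$$(0,m]\subset D^\pm\subset(0,1)$$

for some $m>0$. Fix smooth functions $f^\pm$ on $\mathbb R$ that are positive on $D^\pm$, zero on its boundary, and negative elsewhere. Such functions exist because every open set is the positivity set of a nonnegative smooth function.

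Fix also a smooth nondecreasing function $h$ such that $h(z)\le z$ for $z\ge0$ and

$$h=-1\ \text{ on }(-\infty,m],\qquad h(z)=z\ \text{ on }[3m/2,13],\qquad h=14\ \text{ on }[15,\infty).$$

Put

$$\Lambda=\frac4m\max h'\ \ge\ \frac4m,\qquad J=[1/\Lambda,\,9].$$

Let $X$ be the set of nondecreasing $\Lambda$-Lipschitz functions $c$ on $[0,64]$ with $c(0)=-1$ and $c(64)=14$. It is nonempty, convex, and compact in the uniform norm.

Below, $\varepsilon>0$ is small and $\ell=\varepsilon^{-1/2}$. All estimates are uniform in the chosen elements of $X$ and in $d\in J$.

**Step 1: a family of paths.** Fix a smooth function $\rho$ supported in $(0,1)$ and symmetric about $1/2$, with $0\le\rho\le6/5$ and $\int\rho=1$. The *bend* $B(l,\varphi)$ is the arc of length $l$ and curvature $(\varphi/l)\rho(s/l)$. It turns by the angle $\varphi$.

For $c\in X$, the *test corner* $T(c)$ consists of three consecutive arcs:

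- the *lead-in* $B(20\varepsilon,15\varepsilon)$, whose curvature is less than $1$;
- the *spike* $B(\varepsilon^2,\pi/2-16\varepsilon)$;
- the *probe*, of length $64\varepsilon$, whose curvature at arclength $\varepsilon\sigma$ is $c'(\sigma)\in[0,\Lambda]$.

From the start of $T(c)$ to the point $\varepsilon\sigma$ of the probe, the tangent turns by

$$\pi/2+\varepsilon c(\sigma). \tag{3}$$

The probe turns by $15\varepsilon$, like the lead-in. Thus, in either direction of travel, the tangent has turned by $\pi/2-\varepsilon$ on leaving the spike.

The *concave side* is an arc of length $\ell$, with curvature symmetric about its midpoint. This curvature equals $-\varepsilon$, except within distance $\varepsilon$ of the ends. There it lies in $[-\varepsilon,0)$ and tends to $0$ with all its derivatives.

For $\mathbf c=(c^+,c^-)\in X^2$, let $\gamma_{\mathbf c}$ consist of the following eight pieces, in order:

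1. the concave side;
2. the corner $T(c^+)$;
3. a segment of length $\ell_1$;
4. the bend $B(3,2\pi/3)$;
5. a segment of length $\ell_2$;
6. the bend $B(3,\varphi)$;
7. a segment of length $\ell$;
8. the corner $T(c^-)$, with its curvature read backwards.

We call the odd pieces *sides* and the even pieces *corners*. The angle $\varphi=\pi/3+O(\sqrt\varepsilon)$ is chosen so that the total angle is $2\pi$. Pieces 4 and 6 have curvature less than $1$.

Measured from the initial direction, the directions of pieces 3 and 5 tend to $\pi/2$ and $7\pi/6$ as $\varepsilon\to0$. Closing the curve is therefore a nonsingular linear system for $(\ell_1,\ell_2)$. Its solution is continuous in $\mathbf c$, and

$$\ell_1/\ell\to1+1/\sqrt3,\qquad \ell_2/\ell\to2/\sqrt3.$$

In particular, every side has length at least $\ell$. For now the curvature is only bounded and measurable, and (2) is understood almost everywhere.

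The curve $\gamma_{\mathbf c}/\ell$ tends to a right trapezoid, and its tangent lines approach supporting lines of that trapezoid. Its polar angle about an interior point is thus strictly increasing. The tangent angle exceeds this polar angle by a quantity in $(0,\pi)$, so the polar angle gains exactly $2\pi$ in one lap. Hence $\gamma_{\mathbf c}$ is simple. Its total negative curvature is at most $\varepsilon\ell=\sqrt\varepsilon$.

The mirror image of $\bar\gamma_{\mathbf c}$ has the same description, with $c^+$ and $c^-$ exchanged and pieces 3 to 7 in reverse order. That order plays no role below. We therefore write the estimates for the positive direction, with $c=c^+$ and $f=f^+$.

**Step 2: the steering angle on the probe.**

**Lemma 3.** *For small $\varepsilon$, every $\mathbf c\in X^2$ and every $d\in J$, equation (2) on $\gamma_{\mathbf c}$ has a unique $L$-periodic solution with $|\alpha|\le3$. It enters $T(c)$ with the value $-\varepsilon d+O(\varepsilon^2)$. Write its value at the point $\varepsilon\sigma$ of the probe as*

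$$\alpha=\pi/2+\varepsilon\big(c(\sigma)-G(\sigma,d)\big). \tag{4}$$

*Then $G$ is smooth in $d$, depends continuously on $\mathbf c$ in the uniform norm, and satisfies*

$$\partial_\sigma G=\frac{\cos\big(\varepsilon(c-G)\big)}{d},\qquad \sup_{0\le\sigma\le64}\Big\|G(\sigma,d)-d-\frac\sigma d\Big\|_{C^2(J)}=O(\varepsilon^{1/5}). \tag{5}$$

**Proof of Lemma 3.** Consider a solution that enters a side with $|\alpha|\le3$. While $1\le|\alpha|\le3$, we have $|\alpha|'\le\varepsilon-(\sin3)/9<0$. So after a bounded length the solution lies in $[-1,1]$, and it stays there along the side.

In $[-1,1]$, solutions approach each other at an exponential rate of at least $(\cos1)/9$. The equilibrium is $0$ on a segment, and $-\arcsin(\varepsilon d)$ where $\kappa=-\varepsilon$. The solution therefore leaves a segment with $\alpha=O(\varepsilon^2)$, and leaves the concave side with $\alpha=-\varepsilon d+O(\varepsilon^2)$.

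On a corner, $\alpha'\ge0$ when $\alpha\in[-\pi,0]$, and $\alpha'\le\kappa$ when $\alpha\in[0,\pi]$. No corner turns by more than $2\pi/3$. Hence $-10\varepsilon\le\alpha\le2\pi/3+10\varepsilon<3$ along the next corner, and the argument repeats.

It follows that the return map, based at the start of the concave side, sends $[-3,3]$ into its interior. Moreover, along each of these solutions, $|\alpha|\le1$ outside four intervals of bounded length per lap. Since the sides are long, there are constants $C,b>0$, independent of $\varepsilon$, such that

$$\exp\Big(-\frac1d\int_s^t\cos\alpha\Big)\le Ce^{-b(t-s)}\qquad(s\le t). \tag{6}$$

The return map is thus a uniform contraction of $[-3,3]$. This gives existence, uniqueness and smoothness in $d$. It also gives continuity in $\mathbf c$, because the integral form of (2) involves the path only through $\psi_r$.

The derivative $z_j=\partial_d^j\alpha$ is a periodic solution of

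$$z_j'=-\frac{\cos\alpha}{d}\,z_j+F_j,$$

where $F_j$ is a polynomial in $1/d$, $\sin\alpha$, $\cos\alpha$ and $z_1,\dots,z_{j-1}$. The curvature does not appear in $F_j$. By (6) and induction, each $z_j$ is bounded independently of $\varepsilon$.

We now integrate (2) across $T(c)$. The lead-in has length $O(\varepsilon)$ and there $\alpha=O(\varepsilon)$. The spike has length $\varepsilon^2$. Together they contribute $O(\varepsilon^2)$ to $\frac1d\int\sin\alpha$. On the probe, $\alpha=\pi/2+O(\varepsilon)$, so $\sin\alpha=1+O(\varepsilon^2)$. With (3), we obtain

$$\alpha=-\varepsilon d+\pi/2+\varepsilon c(\sigma)-\varepsilon\sigma/d+O(\varepsilon^2).$$

For fixed $\sigma$, the function $E=\varepsilon(G-d-\sigma/d)$ is therefore $O(\varepsilon^2)$ in $C^0(J)$. It is $O(1)$ in $C^5(J)$ by the bounds on the $z_j$. The interpolation inequality

$$\|E\|_{C^2}\le C\,\|E\|_{C^0}^{3/5}\,\|E\|_{C^5}^{2/5}$$

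gives $\|E\|_{C^2}=O(\varepsilon^{6/5})$, which is the estimate in (5). The equation in (5) follows from (2) and (4). ∎

**Step 3: choice of the probes.**

**Lemma 4.** *For small $\varepsilon$, there is $\mathbf c\in X^2$ such that $\gamma_{\mathbf c}$ is smooth and the periodic solution of Lemma 3 satisfies*

$$\alpha\le\pi/2-\varepsilon^2f(d)\quad\text{on the probe of }T(c),\ \text{for all }d\in J. \tag{7}$$

*For each $d\in[m,6]$, equality holds at some point of the probe. The same statements hold simultaneously in the reverse direction, with $c^-$ and $f^-$.*

**Proof of Lemma 4.** For $\mathbf c\in X^2$, define

$$\Theta(\sigma)=\min_{d\in J}\big(G(\sigma,d)-\varepsilon f(d)\big).$$

By (5), $\Theta$ is positive and increasing.

Let $\sigma_1=m^2/9$. For $\sigma\in[\sigma_1,64]$, the function $d\mapsto d+\sigma/d$ is uniformly strictly convex on $J$. Its minimizer $\sqrt\sigma$ lies in $[m/3,8]$, inside the interior of $J$. By (5), the minimum defining $\Theta(\sigma)$ is then attained at a unique, interior, nondegenerate point $r(\sigma)$. This point is continuous in $\sigma$, and uniformly on $[\sigma_1,64]$,

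$$r(\sigma)=\sqrt\sigma+o(1),\qquad \Theta(\sigma)=2\sqrt\sigma+o(1). \tag{8}$$

On the same interval,

$$\Theta'(\sigma)=\partial_\sigma G(\sigma,r(\sigma))\le1/r(\sigma)\le4/m.$$

By (8), $\Theta(\sigma_1)<m$ and $\Theta(64)>15$. Hence $h\circ\Theta$ equals $-1$ on a neighborhood of $[0,\sigma_1]$ and equals $14$ near $64$. It is nondecreasing and $\Lambda$-Lipschitz, so it belongs to $X$.

Performing this construction in both directions defines a continuous map $\mathbf c\mapsto(h\circ\Theta^+,h\circ\Theta^-)$ of $X^2$ into itself. By Schauder's theorem it has a fixed point, which we choose as $\mathbf c$.

Suppose $c$ is $C^k$, as it is for $k=0$. By the equation in (5), $G$ and all its $d$-derivatives are $C^{k+1}$ in $(\sigma,d)$. The implicit function theorem, applied to $\partial_dG=\varepsilon f'$, shows that $r$ is $C^{k+1}$ on $[\sigma_1,64]$. So are $\Theta$ and $c=h\circ\Theta$. Since $c$ is constant near $[0,\sigma_1]$, it is smooth by induction. The curvature vanishes to infinite order at every junction, so $\gamma_{\mathbf c}$ is smooth.

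For every $d\in J$,

$$c(\sigma)=h(\Theta(\sigma))\le\Theta(\sigma)\le G(\sigma,d)-\varepsilon f(d).$$

By (4), this is (7).

Finally, let $d\in[m,6]$. Since $r(\sigma_1)<m$ and $r(64)>6$, there is $\sigma$ with $r(\sigma)=d$. For this $\sigma$, (8) gives $\Theta(\sigma)=2d+o(1)\in[3m/2,13]$. Both inequalities above are then equalities. ∎

**Step 4: the admissible distances.** Let $\gamma=\gamma_{\mathbf c}$ be the path of Lemma 4. We distinguish three cases, which cover all $d>0$.

**Case 1: $d\in D^+$.** Then $d<1$. Consider a solution that enters $T(c)$ with a value in $[-1,\varepsilon/2]$, and follow it for one lap.

- It cannot cross $-1$, where $\alpha'\ge-\varepsilon+\sin1>0$.
- It cannot reach $\pi/2$ from below where $\kappa<1/d$. This covers the sides, pieces 4 and 6, and both lead-ins.
- On a side, $(\tan\frac\alpha2)'\le-\tan\frac\alpha2$ while $0<\alpha<\pi/2$. So a side entered with $\alpha<\pi/2$ is left with $\alpha\le2e^{-\ell}\le\varepsilon/2$.
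- From the entrance of either test corner to the end of its spike, the tangent turns by $\pi/2-\varepsilon$. So $\alpha\le\pi/2-\varepsilon/2$ along that stretch. In piece 8, the stretch includes the probe.

Only the probe of $T(c)$ remains. Provided that the solution stays below $\pi/2$ there, it stays in $[-1,\pi/2)$ for the whole lap and returns to $[-1,\varepsilon/2]$.

If $d\in J$, we apply this to the periodic solution of Lemma 3. The proviso holds by (7), since $f(d)>0$.

If $d<1/\Lambda$, the proviso holds for all the solutions considered, since $\kappa\le\Lambda<1/d$ on the probe. The return map then has a fixed point in $[-1,\varepsilon/2]$. In both situations $d$ is admissible, by Lemma 1.

**Case 2: $d\in[m,6]\setminus D^+$.** Here $f(d)\le0$. By the equality in (7), the only periodic solution with $|\alpha|\le3$ reaches a value of at least $\pi/2$. So $d$ is not admissible.

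**Case 3: $d\ge6$.** Suppose that a periodic solution satisfies $|\alpha|\le\pi/2$. It is positive somewhere, since $\int_0^L\sin\alpha=2\pi d$. Where it is negative, $\alpha'\ge\kappa$. Hence $\alpha\ge-\sqrt\varepsilon$ everywhere. At the end of the bend $B(3,2\pi/3)$, we get

$$\alpha\ge-\sqrt\varepsilon+\frac{2\pi}3-\frac12>\frac\pi2$$

for small $\varepsilon$, because $\pi/6>1/2$. This is a contradiction.

Thus $D(\gamma)=D^+$, and in the same way $D(\bar\gamma)=D^-$. Taking $\sqrt\varepsilon<\eta$ completes the proof of Theorem 1. ∎

**Remark 1.** The gaps are stable. For $d$ outside the closure of $D^+$, Cases 2 and 3 exclude even a periodic solution with $|\alpha|\le\pi/2$. By compactness, this persists under $C^2$-small perturbations of the path. Admissibility of a given distance persists too, by the implicit function theorem. Any finite pattern of admissible and inadmissible distances therefore occurs on an open set of simple closed paths.

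**Remark 2.** For a real-analytic path, $D(\gamma)$ has finitely many components. Indeed, the flow of (2) is analytic, so Lemma 1 makes $D(\gamma)\cap[1/(2\kappa_{max}),L]$ definable from restricted analytic functions. Such subsets of the line are finite unions of points and intervals [9].

## 4 Moving the target point closer

We now prescribe a bound $K$ on the curvature and a bound $A$ on the steering angle at a distance $d_2$. We ask whether a shorter distance $d_1$ must be admissible. The choice $A=\pi/2$ assumes only that $d_2$ is admissible.

**Theorem 2.** *Let $K>0$, $1/K<d_1<d_2$ and $0<A\le\pi/2$. Set $A_1=\arcsin\big(\frac{d_1}{d_2}\sin A\big)$. The following are equivalent.*

*(i) For every closed path $\gamma$, possibly self-intersecting, with $|\kappa|\le K$: if $d_2\in D(\gamma)$ and $\max|\alpha_{d_2}|<A$, then $d_1\in D(\gamma)$.*

*(ii) The following inequality holds:*

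$$\int_{-A}^{A}\frac{\mathrm dz}{K-(\sin z)/d_2}\ \le\ \int_{-A_1}^{\pi/2}\frac{\mathrm dz}{K-(\sin z)/d_1}. \tag{9}$$

**Proof of Theorem 2.** Define a strictly increasing function $g$ on $[-A,A]$ by

$$g(-A)=-A_1,\qquad g'(z)=\frac{K-(\sin g(z))/d_1}{K-(\sin z)/d_2}. \tag{10}$$

By separation of variables, (9) is equivalent to $g(A)\le\pi/2$.

Put $w(z)=(\sin g(z))/d_1-(\sin z)/d_2$, so that $w(-A)=0$. Consider a zero of $w$ at which $g<\pi/2$, and let $k=(\sin z)/d_2$ there. At this zero $g'=1$, and

$$w'=\sqrt{d_1^{-2}-k^2}-\sqrt{d_2^{-2}-k^2}>0.$$

Consequently,

$$w\ge0\quad\text{and}\quad g'\le1\qquad\text{as long as }g<\pi/2. \tag{11}$$

*Assume (ii).* Let $\gamma$ satisfy the hypotheses of (i), and write $\beta=\alpha_{d_2}$. The periodic function $\overline\alpha=g(\beta)$ takes its values in $(-\pi/2,\pi/2)$. By (10) and (11),

$$\overline\alpha'-\kappa+\frac{\sin\overline\alpha}{d_1}=(K-\kappa)\big(1-g'(\beta)\big)\ge0.$$

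So $\overline\alpha$ is a supersolution for $d_1$. Symmetrically, $\underline\alpha=-g(-\beta)$ is a subsolution. Adding $w(z)\ge0$ and $w(-z)\ge0$ gives $\sin g(z)+\sin g(-z)\ge0$, whence $\underline\alpha\le\overline\alpha$. A periodic solution lies between them, and $d_1$ is admissible.

*Assume that (ii) fails.* By continuity, it still fails with some $a\in(0,A)$ in place of $A$ and the corresponding $a_1$ in place of $A_1$. Let $l$ be the left side of (9) for $a$, and put

$$k=(\sin a)/d_2=(\sin a_1)/d_1<K.$$

For an integer $n\ge0$, consider the periodic curvature equal successively to

$$-k\ \text{ on a length }(2n+1)\pi/k,\qquad K\ \text{ on a length }l,\qquad -K\ \text{ on a length }l.$$

For $d_2$, equation (2) has a periodic solution which equals $-a$ on the first arc, rises to $a$ on the second, and returns to $-a$ on the third.

For $d_1$, all solutions starting in $[-\pi/2,\pi/2]$ end the first arc near $-a_1$, uniformly as $n\to\infty$. Since (9) fails for $a$, they all exceed $\pi/2$ on the second arc when $n$ is large. Fix such an $n$.

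Now mollify the curvature. This preserves its mean and the bound $K$, and changes it arbitrarily little in $L^1$. The periodic solution for $d_2$ persists, with $\max|\alpha|<A$, because the derivative of its return map is less than $1$. The solutions for $d_1$ still exceed $\pi/2$.

Over one period the tangent turns by $-(2n+1)\pi$. Consecutive periods of the curve thus differ by a half-turn about a point, and two periods form a closed path. This path violates (i). ∎

**Corollary.**

*(a) If $d\in D(\gamma)$ and $\max|\alpha_d|\le\pi/4$, then $(0,d\,]\subset D(\gamma)$. Among all closed paths, $\pi/4$ cannot be replaced by a larger constant.*

*(b) For every $\mu>1$, there are a closed path, possibly self-intersecting, and distances $d_1<d_2\le\mu/\kappa_{max}$ such that $d_2$ is admissible and $d_1$ is not.*

**Proof.** (a) Let $d_1<d_2=d$ and $K>\max(\kappa_{max},1/d_1)$. Choose $A>\pi/4$ so close to $\pi/4$ that $2A-A_1<\pi/2$. By (11), $g$ cannot reach $\pi/2$ on $[-A,A]$, so (9) holds.

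For sharpness, multiply (9) by $K$ and let $K\to\infty$. The limiting inequality is $2A\le\pi/2+A_1$. For any $A>\pi/4$, it fails when $d_1/d_2$ is small.

(b) Take $K=1$, $A=\pi/2$, $1<d_1<\mu$ and $d_2=d_1+\delta$. The two sides of (9) agree at $\delta=0$. The left side changes by $O(\delta)$. The right side loses an amount of order $\sqrt\delta$, since $\pi/2-A_1=\arccos(d_1/d_2)$. So (9) fails for small $\delta>0$. ∎

The hypothesis of (a) reads $d|v|\le1$. It is the non-strict form of (H1), imposed on the trajectory of the vehicle instead of the path.

## 5 Numerical examples

For $Kd>1$ and $|z|\le\pi/2$, the integrands in (9) have the primitive

$$\frac{d}{\sqrt{K^2d^2-1}}\ \arcsin\frac{Kd\sin z-1}{Kd-\sin z}.$$

With $A=\pi/2$ and $\mu_i=Kd_i$, condition (9) becomes

$$\frac{\pi\mu_2}{\sqrt{\mu_2^2-1}}\ \le\ \frac{\mu_1}{\sqrt{\mu_1^2-1}}\left(\frac\pi2+\arcsin\frac{\mu_1^2+\mu_2}{\mu_1(\mu_2+1)}\right).$$

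For $\mu_2=4$, the left side is about $3.245$. The right side is about $3.429$ for $\mu_1=3/2$, and about $2.885$ for $\mu_1=2$. Thus, if $4/K$ is admissible, then so is $3/(2K)$, but $2/K$ need not be.

The loss of admissibility also occurs well away from a right-angle steering position. Take

$$K=1\ \mathrm m^{-1},\qquad d_1=5\ \mathrm m,\qquad d_2=20\ \mathrm m,\qquad A=\pi/3.$$

The two sides of (9) are about $2.096$ m and $2.022$ m, so (9) fails. The path of Theorem 2 consists of long right turns of radius about $23$ m, separated by short left–right bends of radius $1$ m. A target point $20$ m ahead follows it with a steering angle below $60^\circ$, so the vehicle's turning radius never falls below $11.5$ m. No bounded control makes a target point $5$ m ahead follow it.

## 6 Conclusion

We have characterized the sets of distances at which the target point of a forward-moving unicycle can follow a smooth closed path, when the steering bound is not prescribed. A convex path gives an interval. With one concave arc, every bounded open set containing the small distances occurs, independently for the two directions of travel. Under prescribed bounds on curvature and steering angle, inequality (9) settles the comparison of a distance with a shorter one. We have not determined which full sets $D(\gamma)$ occur under a prescribed curvature bound, nor whether (9) remains necessary when only simple paths are allowed.
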